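# On multi-inertial extrapolations in convex minimization: a convergence threshold of order $1/\sqrt{\log b}$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Inkrong and Cholamjiak proved that a self-adaptive forward-backward-forward algorithm with $b$ nonnegative inertial parameters converges weakly if each parameter sequence is summable. We study how far this hypothesis can be relaxed when the algorithm minimizes $f+g$, where $f$ and $g$ are convex, $\nabla f$ is Lipschitz and a minimizer exists. The parameters may vary arbitrarily with the iteration, and only their sum is restricted. We prove weak convergence if this sum is eventually at most $c_\mu/\sqrt{\log 2b}$, where $c_\mu>0$ depends only on the parameter $\mu$ of the step size rule. Conversely, for large $b$ we construct a strongly convex problem with $f=0$ on which the algorithm cycles, although the sum is eventually at most $(1+o(1))\sqrt{2/\log b}$. Hence the order $1/\sqrt{\log b}$ is optimal. For $f=0$, the constant $\sqrt2$ is optimal as well.

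2020 *Mathematics Subject Classification.* 47H05, 65K05, 90C25.

*Key words and phrases.* Convex minimization, forward-backward-forward algorithm, multi-inertial extrapolations, weak convergence, periodic orbit.

## 1. INTRODUCTION

Throughout, $\mathcal H$ denotes a real Hilbert space. The function $f:\mathcal H\to\mathbb R$ is convex with a Lipschitz gradient, and $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We consider the problem

$$\min_{u\in\mathcal H}\{f(u)+g(u)\},\tag{1.1}$$

whose solution set $\Omega$ is assumed to be nonempty. It is the monotone inclusion $0\in\nabla f(u)+\partial g(u)$, so it can be solved by the forward-backward-forward algorithm of Tseng [16]. For $f=0$, this is the proximal point algorithm.

Inertial methods, which go back to Polyak [13], take each step from an extrapolated point. For the proximal point algorithm with a constant step size and one constant inertial parameter $\theta\ge0$, weak convergence holds if $\theta<1$ in convex minimization [1], and if $\theta<1/3$ for monotone inclusions [2].

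A multi-inertial method uses the point

$$z_n=u_n+\sum_{k=1}^b\theta_{k,n}(u_{n-k+1}-u_{n-k});\tag{1.2}$$

see [6, 7, 9, 10]. Combettes and Glaudin [6] treat general affine combinations of past iterates under a summability condition along the orbit. Liang, Fadili and Peyré [10, Theorem 2.2] give a condition on the parameters of a multi-inertial forward-backward method for Kurdyka–Łojasiewicz functions. For $f=0$ and a constant step size, it requires

$$b\sum_{k=1}^b\limsup_{n\to\infty}\theta_{k,n}^2<\frac14.\tag{1.3}$$

For constant parameters, they also suggest an empirical rule that involves only their sum.

Inkrong and Cholamjiak [9] combined (1.2) with Tseng's algorithm and a self-adaptive step size with parameter $\mu\in(0,1)$. They proved weak convergence for monotone inclusions when $\theta_{k,n}\ge0$ and $\sum_n\theta_{k,n}<+\infty$ for each $k$, and they applied the algorithm to (1.1). Their key estimate [9, Lemma 3.5] depends on the parameters only through the sums $\theta_{1,n}+\dots+\theta_{b,n}$. This suggests asking how large the *total inertia*

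$$\bar\theta=\limsup_{n\to\infty}\sum_{k=1}^b\theta_{k,n}\tag{1.4}$$

may be. The theorem of [9] requires $\bar\theta=0$. A bound on $\bar\theta$ alone implies (1.3) only if it is smaller than $1/(2b)$. For general monotone inclusions, one cannot go beyond the order $1/b$ (Remark 3.1). In view of [1], one might instead expect that for (1.1) a bound independent of $b$ is sufficient.

We show that the answer for (1.1) lies strictly between these two possibilities. The algorithm of [9], with nonnegative inertial parameters and summable step size increments, converges weakly if $\bar\theta\le c_\mu/\sqrt{\log 2b}$. As $b\to\infty$, it can cycle with $\bar\theta\le(1+o(1))\sqrt{2/\log b}$. The cycle uses iteration-dependent parameters, distinct initial points and a nonsmooth strongly convex $g$ in dimension $O(\log b)$. For $f=0$, the two bounds agree asymptotically, including the constant.

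Section 2 collects the elementary tools. The convergence theorem is proved in Section 3, and the cycle is constructed in Section 4.

## 2. PRELIMINARIES

Let $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For $\varepsilon\ge0$, we write $h\in\partial_\varepsilon\varphi(y)$ if $\varphi(y)<+\infty$ and

$$\varphi(x)\ge\varphi(y)+\langle h,x-y\rangle-\varepsilon\quad\text{for all }x\in\mathcal H.$$

The operator $\partial\varphi=\partial_0\varphi$ is maximally monotone. Its resolvent $(I+\partial\varphi)^{-1}$ is single-valued and defined on $\mathcal H$, and its graph is sequentially weak-strong closed [4]. We put $[t]_+=\max\{t,0\}$ and

$$H_N=\sum_{j=0}^{N-1}\frac1{2j+1}\le1+\frac12\log N.$$

**Lemma 2.1.** [12] *Suppose that $\lim_n\|u_n-x^*\|$ exists for every $x^*\in\Omega$ and that $\Omega$ contains all weak cluster points of $\{u_n\}$. Then $\{u_n\}$ has a weak limit in $\Omega$.*

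The next lemma extends an argument of [1, 2] to $b$ terms.

**Lemma 2.2.** *Let $\Psi_n\ge0$ and $\Delta_n=[\Psi_{n+1}-\Psi_n]_+$. Suppose that $\Delta_n\le\theta\max_{1\le k\le b}\Delta_{n-k}+\rho_n$ for all large $n$, where $0\le\theta<1$, $\rho_n\ge0$ and $\sum_n\rho_n<+\infty$. Then $\{\Psi_n\}$ converges.*

*Proof.* Let $M_i$ and $\bar\rho_i$ be the maxima of $\Delta_n$ and $\rho_n$ over $ib<n\le(i+1)b$. For large $i$ we have $M_{i+1}\le\theta\max\{M_i,M_{i+1}\}+\bar\rho_{i+1}$, and so $M_{i+1}\le\theta M_i+\bar\rho_{i+1}/(1-\theta)$. Thus $\sum_iM_i<+\infty$ and $\sum_n\Delta_n<+\infty$, which gives the claim. □

For $B\in\mathbb N$ and a finitely supported sequence $x=\{x_n\}_{n\in\mathbb Z}$ in $\mathcal H$, define the norm

$$|x|_B=\Big(\sum_{s\in\mathbb Z}\ \max_{s<n\le s+B}\|x_n\|^2\Big)^{1/2}.$$

**Lemma 2.3.** *We have $\sum_n\|x_n\|^2\le|x|_B^2$ and $|x|_{B+b}^2\le(1+b/B)|x|_B^2$.*

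*Proof.* The first inequality is clear. For $t>0$, the set of $s$ with $\max_{s<n\le s+B}\|x_n\|^2>t$ is a disjoint union of runs of at least $B$ consecutive integers. Replacing $B$ by $B+b$ adds at most $b$ integers to each run. Integration over $t$ gives the second inequality. □

## 3. ALGORITHM AND CONVERGENCE RESULTS

We regard the inertial term as a perturbation of a proximal step. The following lemma shows that perturbations of norm at most one raise the squared norm of the subgradient by at most $H_N$ in $N$ steps. Its proof looks backward from the last iterate, as in the analysis of subgradient methods in [14, 17].

**Lemma 3.4.** *Let $y_{n+1}=y_n+p_n-h_n$ and $h_n\in\partial\varphi(y_{n+1})$ for $1\le n\le N$. If $h\in\partial_\varepsilon\varphi(y_1)$, then*

$$\|h_N\|^2\le\|h\|^2+\frac{2\varepsilon}N+\sum_{j=0}^{N-1}\frac{\|p_{N-j}\|^2}{2j+1}.$$

*Proof.* For $1\le j\le N$, put

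$$m_j=\frac{y_{N+1-j}-y_{N+1}}j,\qquad \Phi_j=\frac{\varphi(y_{N+1-j})-\varphi(y_{N+1})}j,\qquad W_j=2\Phi_j-\|m_j\|^2.$$

We have $m_1=h_N-p_N$, $\Phi_1\ge\langle h_N,m_1\rangle$ and $\Phi_N\le\langle h,m_N\rangle+\varepsilon/N$. Hence

$$W_1\ge\|h_N\|^2-\|p_N\|^2,\qquad W_N\le\|h\|^2+2\varepsilon/N.\tag{3.5}$$

Let $1\le j<N$ and $n=N-j$. Since $h_n\in\partial\varphi(y_{N+1-j})$,

$$\Phi_j\le\langle h_n,m_j\rangle,\qquad (j+1)\Phi_{j+1}-j\Phi_j\ge\langle h_n,h_n-p_n\rangle.$$

Put $\xi=h_n-p_n-m_j=(j+1)(m_{j+1}-m_j)$. Then $(j+1)(\Phi_{j+1}-\Phi_j)\ge\langle h_n,\xi\rangle$, and therefore

$$\begin{aligned}(j+1)(W_{j+1}-W_j)&\ge2\langle h_n-m_j,\xi\rangle-\frac{\|\xi\|^2}{j+1}\\&=\frac{2j+1}{j+1}\|\xi\|^2+2\langle p_n,\xi\rangle\ \ge\ -\frac{j+1}{2j+1}\|p_n\|^2.\end{aligned}$$

Divide by $j+1$, sum over $j$ and use (3.5). □

Tseng's step is a proximal step with a relative error, as observed by Solodov and Svaiter [15]. We therefore fix $\nu\in(0,1)$ and consider sequences that satisfy

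$$u_{n+1}=u_n+p_n-v_n,\qquad v_n\in\partial\varphi(w_n),\qquad\|u_{n+1}-w_n\|\le\nu\|e_n\|,\tag{3.6}$$

where $e_n=u_n+p_n-w_n$. Since $u_{n+1}-w_n=e_n-v_n$, we have

$$(1-\nu)\|e_n\|\le\|v_n\|\le2\|e_n\|.\tag{3.7}$$

We compare (3.6) with exact proximal sequences that have the same perturbations. A comparison with proximal trajectories is also used in [5], for the stochastic subgradient method.

**Lemma 3.5.** *Let (3.6) hold, and let $y_{n+1}=y_n+p_n-h_n$ with $h_n\in\partial\varphi(y_{n+1})$. Put $\Gamma_n=\langle v_n-h_n,w_n-y_{n+1}\rangle\ge0$. Then $h_n\in\partial_{\Gamma_n}\varphi(w_n)$ and*

$$\|u_{n+1}-y_{n+1}\|^2+2\Gamma_n+\nu(1-\nu)\|e_n\|^2\le\|u_n-y_n\|^2+\frac\nu{1-\nu}\|h_n\|^2.\tag{3.8}$$

*Proof.* For every $x\in\mathcal H$, the subgradient inequalities at $y_{n+1}$ and $w_n$ give

$$\varphi(x)\ge\varphi(w_n)+\langle v_n,y_{n+1}-w_n\rangle+\langle h_n,x-y_{n+1}\rangle=\varphi(w_n)+\langle h_n,x-w_n\rangle-\Gamma_n.$$

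Next, $u_{n+1}-y_{n+1}=(w_n-y_{n+1})+(e_n-v_n)$ and $u_n-y_n=(w_n-y_{n+1})+(e_n-h_n)$. Thus

$$\|u_{n+1}-y_{n+1}\|^2-\|u_n-y_n\|^2=-2\Gamma_n+\|e_n-v_n\|^2-\|e_n-h_n\|^2.$$

It remains to use $\|e_n-v_n\|^2\le\nu^2\|e_n\|^2$ and $\|e_n-h_n\|^2\ge\nu\|e_n\|^2-\frac\nu{1-\nu}\|h_n\|^2$. □

A single comparison over $N$ steps would lose a power of $N$ in the bound for $v_N$. We avoid this by restarting the comparison on shorter and shorter final intervals.

**Lemma 3.6.** *Let (3.6) hold for all $n\ge0$.*

*(i) There is a constant $C_\nu$, depending only on $\nu$, such that for all $N\ge1$,*

$$\|v_N\|^2\le C_\nu\Big(\|v_0\|^2+\log(2N)\max_{1\le n\le N}\|p_n\|^2\Big).$$

*(ii) If $\varphi$ is bounded below, then $\sum_{n=1}^N\|v_n\|^2\le C+\kappa\sum_{n=1}^N\|p_n\|^2$, where $\kappa=4/(1-\nu)^2$ and $C$ is independent of $N$. If $u_{n+1}=w_n$ for all $n$, one can take $\kappa=1$.*

*Proof.* (i) Put $P=\max_{1\le n\le N}\|p_n\|$. Let $J\in\{1,\dots,N\}$, $s=N-J$ and $R\ge0$. Call $(J,R)$ *admissible* if there are $\varepsilon\ge0$ and $h\in\partial_\varepsilon\varphi(w_s)$ such that

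$$\|h\|^2\le R,\qquad2\varepsilon+\|e_s\|^2\le R\sqrt J.$$

By (3.7), the pair $(N,R_0)$ with $R_0=\|v_0\|^2/(1-\nu)^2$ is admissible.

Let $(J,R)$ be admissible and put $S=R+H_JP^2$. Define $y_{s+1}=w_s$ and, for $s<n\le N$,

$$y_{n+1}=(I+\partial\varphi)^{-1}(y_n+p_n),\qquad h_n=y_n+p_n-y_{n+1}.$$

Lemma 3.4 gives

$$\|h_{s+j}\|^2\le S\big(1+\sqrt J/j\big),\qquad1\le j\le J.\tag{3.9}$$

Since $1+\log J\le2\sqrt J$, it follows that $\sum_{n=s+1}^N\|h_n\|^2\le3JS$. Also $\|u_{s+1}-y_{s+1}\|^2\le\|e_s\|^2\le JS$. Summing (3.8), we obtain

$$\sum_{n=s+1}^N\big(2\Gamma_n+\|e_n\|^2\big)\le AJS,\qquad A=\frac3{\nu(1-\nu)^2}.\tag{3.10}$$

Put $K=\lfloor J^{3/4}/2\rfloor$. Choose an integer $J_*\ge16$, depending only on $\nu$, such that $K^{3/2}\ge AJ$ whenever $J\ge J_*$. Suppose that $J\ge J_*$. By (3.10), one of the $K$ integers $J'\in(K,2K]$ has the property that, for $n=N-J'$,

$$2\Gamma_n+\|e_n\|^2\le AJS/K\le S\sqrt{J'}.$$

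Since $J'\le J^{3/4}\le J/2$, inequality (3.9) gives $\|h_n\|^2\le S(1+2/\sqrt J)$. Moreover, $h_n\in\partial_{\Gamma_n}\varphi(w_n)$ by Lemma 3.5. Hence $(J',R')$ is admissible, where

$$R'=(1+2/\sqrt J)(R+H_JP^2).$$

Starting from $(J_0,R_0)=(N,R_0)$, repeat this step until a pair $(J_t,R_t)$ with $J_t<J_*$ is reached. For $i<t$ we have $J_i\ge16$ and $J_{i+1}\le J_i/2$, so $\sum_{i<t}J_i^{-1/2}\le1$. We also have $H_{J_i}\le\log J_i\le(3/4)^i\log N$. Therefore

$$R_t\le\exp(2)\,(R_0+4P^2\log N).$$

Finally, (3.7) and (3.10) for the pair $(J_t,R_t)$ give $\|v_N\|^2\le4AJ_*(R_t+H_{J_*}P^2)$. This proves (i).

(ii) Start the exact sequence at $y_1=w_0$. Then

$$\varphi(y_n)-\varphi(y_{n+1})\ge\langle h_n,h_n-p_n\rangle\ge\tfrac12\big(\|h_n\|^2-\|p_n\|^2\big).$$

Hence $\sum_{n=1}^N\|h_n\|^2\le2(\varphi(w_0)-\inf\varphi)+\sum_{n=1}^N\|p_n\|^2$. Now sum (3.8) and use (3.7). If $u_{n+1}=w_n$ for all $n$, then $y_n=u_n$ and $h_n=v_n$ for $n\ge1$, so $\kappa=1$ suffices. □

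We now state the algorithm of [9] for problem (1.1).

**Algorithm 3.1.** [9] *Multi-inertial forward-backward-forward algorithm*

**Initialization:** Choose $b\in\mathbb N$, $\alpha_1>0$, $\mu\in(0,1)$ and $u_{1-b},\dots,u_1\in\mathcal H$. Choose $\theta_{k,n}\ge0$, and $\beta_n\ge0$ with $\sum_n\beta_n<+\infty$.

**Step 1.** Compute $z_n$ by (1.2) and

$$w_n=(I+\alpha_n\partial g)^{-1}(z_n-\alpha_n\nabla f(z_n)).$$

Stop if $w_n=z_n$, in which case $w_n\in\Omega$.

**Step 2.** Compute

$$u_{n+1}=w_n-\alpha_n(\nabla f(w_n)-\nabla f(z_n)),\qquad \alpha_{n+1}=\min\Big\{\frac{\mu\|z_n-w_n\|}{\|\nabla f(z_n)-\nabla f(w_n)\|},\ \alpha_n+\beta_n\Big\},$$

where the quotient is $+\infty$ if its denominator vanishes. Increase $n$ by one and return to Step 1.

In the rest of this section, the algorithm is assumed not to stop.

**Lemma 3.7.** ([11]; [9, Lemma 3.6 and (3.10)]) *The step sizes converge to some $\alpha>0$. Moreover, with $\mu_n=\mu\alpha_n/\alpha_{n+1}$ and $x^*\in\Omega$,*

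$$\|u_{n+1}-w_n\|\le\mu_n\|z_n-w_n\|,\qquad\|u_{n+1}-x^*\|^2\le\|z_n-x^*\|^2-(1-\mu_n^2)\|z_n-w_n\|^2.$$

**Theorem 3.1.** *For each $\mu\in(0,1)$ there is $c_\mu>0$, depending only on $\mu$, with the following property. Let $\{u_n\}$ be generated by Algorithm 3.1, and let $\bar\theta$ be given by (1.4). Assume one of the following:*

*(i) $\bar\theta\le c_\mu/\sqrt{\log2b}$;*

*(ii) $f=0$ and $\bar\theta\,\sqrt{1+b/B}\,\Big(1+\sqrt{2+\tfrac12\log B}\Big)<1$ for some $B\in\mathbb N$.*

*Then $\sum_n\|u_{n+1}-u_n\|^2<+\infty$, and $\{u_n\}$ converges weakly to a solution of (1.1).*

*Proof.* We first put the algorithm into the form (3.6). Let $\varphi=\alpha(f+g)$, $\nu=(1+\mu)/2$ and

$$d_n=u_{n+1}-u_n,\qquad v_n=\frac\alpha{\alpha_n}(z_n-u_{n+1}),\qquad p_n=d_n+v_n.$$

The definitions of $w_n$ and $u_{n+1}$ give $v_n\in\partial\varphi(w_n)$. With $\delta_n=\alpha/\alpha_n-1\to0$, we have

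$$e_n=z_n-w_n+\delta_n(z_n-u_{n+1}),\qquad p_n=(1+\delta_n)\sum_{k=1}^b\theta_{k,n}d_{n-k}-\delta_nd_n.\tag{3.11}$$

By Lemma 3.7, $\|z_n-u_{n+1}\|\le(1+\mu_n)\|z_n-w_n\|$ and $\mu_n\to\mu$. Hence $\|e_n\|\ge(1-o(1))\|z_n-w_n\|$, and (3.6) holds for all large $n$.

Fix $\theta>\bar\theta$. After a shift of the index, we may assume that for all $n\ge0$ we have (3.6), $\mu_n\le1$, $\sum_k\theta_{k,n}\le\theta$ and

$$\|p_n\|\le\theta\max_{0\le k\le b}\|d_{n-k}\|.\tag{3.12}$$

We next prove that the steps are square summable. Let $B\in\mathbb N$. For $0\le s<n\le s+B$,

$$\|v_n\|^2\le\Lambda_0\|v_s\|^2+\Lambda_1\max_{s<i\le n}\|p_i\|^2.\tag{3.13}$$

In general, Lemma 3.6(i) gives this with $\Lambda_0=C_\nu$ and $\Lambda_1=C_\nu\log2B$. If $f=0$, then $u_{n+1}=w_n$, and Lemma 3.4 gives it with $\Lambda_0=1$ and $\Lambda_1=H_B$.

Fix $N$. Let $d$, $p$ and $v$ denote the sequences $\{d_n\}$, $\{p_n\}$ and $\{v_n\}$, replaced by zero outside $1\le n\le N$. We write $O(1)$ for quantities bounded independently of $N$; they include the finitely many terms that involve indices $n\le0$. Take the maximum over $n$ in (3.13) and sum over $s$. By Lemmas 3.6(ii) and 2.3,

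$$|v|_B^2\le(\kappa\Lambda_0+\Lambda_1)|p|_B^2+O(1).$$

By (3.12) and Lemma 2.3,

$$|p|_B\le\theta|d|_{B+b}+O(1)\le\theta\sqrt{1+b/B}\,|d|_B+O(1).$$

Since $d=p-v$, we obtain

$$|d|_B\le q|d|_B+O(1),\qquad q=\theta\sqrt{1+b/B}\,\Big(1+\sqrt{\kappa\Lambda_0+\Lambda_1}\Big).$$

In case (i), take $B=b$. Then $q\le\theta C'_\mu\sqrt{\log2b}$ with $C'_\mu$ depending only on $\mu$, and we put $c_\mu=1/(2C'_\mu)$. In case (ii), we have $\kappa\Lambda_0+\Lambda_1=1+H_B\le2+\frac12\log B$. In both cases $q<1$ if $\theta$ was chosen close enough to $\bar\theta$. Then $\theta<1$, and $|d|_B$ is bounded independently of $N$. Thus $\sum_n\|d_n\|^2<+\infty$.

It remains to prove weak convergence. Let $x^*\in\Omega$, $\Psi_n=\|u_n-x^*\|^2$ and $D_n=\sum_{k=1}^b\|d_{n-k}\|$. For $1\le k\le b$,

$$\begin{aligned}2\langle u_n-x^*,d_{n-k}\rangle&=\Psi_{n-k+1}-\Psi_{n-k}+\langle2u_n-u_{n-k+1}-u_{n-k},d_{n-k}\rangle\\&\le\Psi_{n-k+1}-\Psi_{n-k}+2D_n^2.\end{aligned}$$

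By Lemma 3.7 and (1.2),

$$\Psi_{n+1}\le\|z_n-x^*\|^2\le\Psi_n+\theta\max_{1\le k\le b}[\Psi_{n-k+1}-\Psi_{n-k}]_++3D_n^2.$$

Since $\sum_nD_n^2<+\infty$, Lemma 2.2 shows that $\{\Psi_n\}$ converges. From $d_n\to0$, (3.12) and (3.7) we get $p_n\to0$, $v_n\to0$ and $u_{n+1}-w_n\to0$. Since $v_n\in\partial\varphi(w_n)$, every weak cluster point of $\{u_n\}$ lies in $\Omega$. Lemma 2.1 completes the proof. □

**Remark 3.1.** Theorem 3.1 does not extend to general monotone inclusions. Take $\mathcal H=\mathbb C$, $f=0$, $\alpha_1=1$, $\beta_n=0$ and $\omega=\pi/(2b+1)$. Replace $\partial g$ by the maximally monotone operator $\mathcal Gu=-\mathrm i(\sin\omega)u$. Let $\theta_{b,n}=\sin(\omega/2)$, and let the other parameters vanish. For $u_n=e^{\mathrm in\omega}$ we find

$$z_n-u_{n+1}=(1-e^{-\mathrm i\omega})\big(\sin(\omega/2)e^{-\mathrm ib\omega}-1\big)u_{n+1}=\mathcal Gu_{n+1}.$$

So the algorithm cycles with $\bar\theta<\pi/(4b+2)$.

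## 4. A COUNTEREXAMPLE

The construction has three parts. First we build a loop along which bounded perturbations produce one long step. Then we find rotated copies of this loop whose long steps generate the perturbations that all the copies need. Finally we place these copies in a single convex function.

Fix $\varepsilon\in(0,1)$, and put

$$a=1+\varepsilon,\qquad\lambda=\sqrt{1-a^{-2}}.$$

Choose an integer $\gamma$ with $a^{-\gamma}\le\varepsilon$ and an even integer $\ell\ge\gamma/\varepsilon$. For $r\in\mathbb N$, let $m=r\ell$. We split $\xi\in\mathbb R^m$ into blocks $\xi^{(0)},\dots,\xi^{(r-1)}\in\mathbb R^\ell$ and write

$$\|\xi\|_*=\sum_{i=0}^{r-1}\|\xi^{(i)}\|,\qquad\psi(\xi)=\sum_{k=1}^m[\xi_k]_+,\qquad\mathbf 1=(1,\dots,1),\qquad\mathbf o=\mathbf 1/\sqrt m.$$

In the loop, each coordinate describes a parabola on its own time scale, and all coordinates return to zero at the same moment. The use of separated time scales is familiar from the failure of maximal regularity in the supremum norm for linear equations [3]. The index $j$ below counts the steps that remain.

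**Lemma 4.8.** *There are an integer $T\le a^{am}$, vectors $x(j)\in\mathbb R^m$ and subgradients $\chi(j)\in\partial\psi(x(j))$, $0\le j\le T+1$, such that*

$$x(T+1)=x(0)=0,\qquad x(1)=\mathbf 1,\qquad\|x(j)\|\le T\sqrt m,$$

*and such that the vectors $q(j)=x(j)-x(j+1)+\chi(j)$, $0\le j\le T$, satisfy*

$$\|q(j)\|_*\le\frac{2a}{\lambda(1-\varepsilon)},\qquad0\le\langle q(j),\mathbf 1\rangle\le\frac{2a^2}\varepsilon.\tag{4.14}$$

*Proof.* To coordinate $k\in\{0,\dots,\ell-1\}$ of block $i$, assign the exponent $\rho=\gamma+i(\ell+\gamma)+k$ and the time $t=\lceil a^\rho\rceil$. Since $a^\rho\ge1/\varepsilon$, we have $a^\rho\le t\le a^{\rho+1}$. Hence the largest time $T$ is at most $a^{r(\ell+\gamma)}\le a^{am}$.

Consider a coordinate with time $t$. For $0\le j\le t$, let $x(j)$ and $\chi(j)$ have the entries $j(t+1-j)/t$ and $1$ in this coordinate. For $j>t$, let both entries be zero. The assertions about $x(j)$ and $\chi(j)$ follow. The entry of $q(j)$ is $2j/t$ for $j\le t$, and zero for $j>t$.

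Fix $j\le T$, and let $\rho_0$ be the least exponent whose time is at least $j$. Then $j\le a^{\rho_0+1}$. The entry of $q(j)$ with exponent $\rho$ vanishes if $\rho<\rho_0$, and lies in $[0,2a^{1+\rho_0-\rho}]$ otherwise. The exponents are distinct, so the sum of the entries is at most $2a/(1-a^{-1})=2a^2/\varepsilon$.

The block containing $\rho_0$ has norm at most $2a/\lambda$. The $i$th block after it has exponents at least $\rho_0+i\gamma$, so its norm is at most $2a\varepsilon^i/\lambda$. Summation gives (4.14). □

**Lemma 4.9.** *There is a set $V=-V$ of at most $C_\varepsilon r$ unit vectors spanning $\mathbb R^m$, with $C_\varepsilon$ independent of $r$, that has the following property. Let $\|\cdot\|_V$ be the norm with unit ball $\operatorname{conv}V$. For each $v\in V$ there is an orthogonal map $U_v$ such that*

$$U_v\mathbf o=v,\qquad\|U_v\xi\|_V\le a\|\xi\|_*\quad\text{for all }\xi\in\mathbb R^m.$$

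*Proof.* Choose a finite symmetric set $\mathcal N$ of unit vectors in $\mathbb R^\ell$ whose convex hull contains the ball of radius $1/a$. Let $V_1$ consist of the vectors that have one block in $\mathcal N$ and all other blocks zero. Then $\operatorname{conv}V_1$ contains every $\xi$ with $\|\xi\|_*\le1/a$.

Identify $\mathbb R^\ell$ with $\mathbb C^{\ell/2}$, and let $\mathcal W$ be the unitary discrete Fourier transform in the block index:

$$(\mathcal W\xi)^{(j)}=r^{-1/2}\sum_{k=0}^{r-1}e^{2\pi\mathrm ijk/r}\xi^{(k)}.$$

Put $V=V_1\cup\mathcal WV_1$. Then $\|\xi\|_V\le a\|\xi\|_*$ and $\|\mathcal W\xi\|_V\le a\|\xi\|_*$ for all $\xi$. Block diagonal orthogonal maps preserve $\|\cdot\|_*$.

If $v\in\mathcal WV_1$, all blocks of $v$ have norm $r^{-1/2}$, as do those of $\mathbf o$. So there is a block diagonal orthogonal $U_v$ with $U_v\mathbf o=v$. If $v\in V_1$, all blocks of $\mathcal W^{-1}v$ have norm $r^{-1/2}$. In this case, take $U_v=\mathcal WU$, where $U$ is block diagonal and orthogonal with $U\mathbf o=\mathcal W^{-1}v$. □

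**Lemma 4.10.** *Let $Q=2a^4/(\lambda(1-\varepsilon))$. For all sufficiently large $r$, there are a piecewise linear convex function $\varphi_0\ge0$ on $\mathbb R^{m+2}$ with $\varphi_0(0)=0$, a polytope $K$ with $0$ in its interior, and sequences $u_n\neq0$ and $h_n\in\partial\varphi_0(u_{n+1})$, $n\in\mathbb Z$, such that:*

*(i) $\{u_n\}$ and $\{h_n\}$ have a common period that is at most $a^{a^2m}$;*

*(ii) every vertex of $\sqrt m\,K$ is one of the steps $u_{n+1}-u_n$;*

*(iii) $u_{n+1}-u_n+h_n\in QK$ for every $n$.*

*Proof.* Let $M=2|V|\ge4$ and $\omega_s=(\cos\frac{2\pi s}M,\sin\frac{2\pi s}M)$, with $s$ taken modulo $M$. Write $V=\{v_1,\dots,v_{M/2}\}$ and put $v_{s+M/2}=v_s$. Define $E_s:\mathbb R^m\to\mathbb R^m\times\mathbb R^2$ by

$$E_s\xi=\Big(U_{v_s}\xi-(1-a^{-1})\langle\xi,\mathbf o\rangle v_s,\ \ \lambda\langle\xi,\mathbf o\rangle\omega_s\Big).$$

This map is an isometry, because $E_s\xi=(U_{v_s}\xi,0)$ for $\xi\perp\mathbf o$, and $E_s\mathbf o=(a^{-1}v_s,\lambda\omega_s)$.

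Let $K=\operatorname{conv}\{-E_s\mathbf o:1\le s\le M\}$. Averaging the points with indices $s$ and $s+M/2$, and using $V=-V$, we see that $(a^{-1}v,0)\in K$ for all $v\in V$. Averaging $-E_s\mathbf o$ with $(a^{-1}v_s,0)$ gives $(0,-\lambda\omega_s/2)\in K$. So $(0,y)\in K$ whenever $\|y\|\le\lambda/4$. Hence $0$ is an interior point of $K$, and the gauge $G(p)=\min\{t\ge0:p\in tK\}$ satisfies

$$G(x,y)\le a\|x\|_V+4\|y\|/\lambda.$$

By Lemma 4.9 and (4.14), for large $r$ and all $s$ and $j$,

$$G(E_sq(j))\le a^2\|q(j)\|_*+5\langle q(j),\mathbf o\rangle\le\frac Qa+\frac{10a^2}{\varepsilon\sqrt m}\le Q.\tag{4.15}$$

Now define

$$S=\frac{Tm}{\lambda(1-\cos(2\pi/M))},\qquad c_s=(0,S\omega_s),\qquad\varphi_0(u)=\sum_{s=1}^M\psi\big(E_s^*(u-c_s)\big).$$

Let $u=c_s+E_sx(j)$. Then $E_s^*(u-c_s)=x(j)$. For $s'\ne s$, each coordinate of $E_{s'}^*(u-c_{s'})$ is at most

$$\frac{\lambda S}{\sqrt m}\big(\langle\omega_{s'},\omega_s\rangle-1\big)+\|x(j)\|\le-T\sqrt m+T\sqrt m=0.$$

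So all terms of $\varphi_0$ with $s'\ne s$ attain their minimum value $0$ at $u$. It follows that

$$E_s\chi(j)\in\partial\varphi_0(c_s+E_sx(j)).\tag{4.16}$$

Taking $j=0$ also shows that $\varphi_0(c_s)=0$. By convexity, $\varphi_0$ vanishes on the polygon $\operatorname{conv}\{c_1,\dots,c_M\}$, which contains $0$.

One period of $\{u_n\}$ consists of the following two moves for each $s=1,\dots,M$ in turn.

1. Starting at $c_s$, visit $c_s+E_sx(j)$ for $j=T,T-1,\dots,0$, with the subgradients (4.16). Here $u_{n+1}-u_n+h_n=E_sq(j)$, which lies in $QK$ by (4.15). The last step equals $-\sqrt m\,E_s\mathbf o$ and ends at $c_s$.
2. Go from $c_s$ to $c_{s+1}$ in $\lceil8S/\lambda\rceil$ equal steps, with $h_n=0$. Each step has the form $(0,y)$ with $\|y\|\le\lambda/4$, so it lies in $K\subset QK$.

This proves (ii) and (iii). No $u_n$ is zero, since $S>T\sqrt m$ and the edges of the polygon avoid the origin. For fixed $\varepsilon$, we have $M=O(m)$ and $S=O(m^3T)$. So the period is

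$$M\big(T+1+\lceil8S/\lambda\rceil\big)=O(m^4a^{am}),$$

which is at most $a^{a^2m}$ for large $r$. □

**Theorem 4.2.** *For every $\eta>0$ there are $b_0$ and $C$ with the following property. Let $b\ge b_0$, and let $\alpha_1$, $\mu$ and $\{\beta_n\}$ be as in Algorithm 3.1. Then there are a finite strongly convex function $g$ on a Euclidean space of dimension at most $C\log b$, initial points, and parameters $\theta_{k,n}\ge0$ with*

$$\bar\theta\le(1+\eta)\sqrt{\frac2{\log b}},$$

*such that Algorithm 3.1 with $f=0$ never stops and generates a nonconstant periodic sequence that avoids the minimizer. If $\beta_n=0$ for all $n$, the parameters can be chosen periodic, so that the bound holds for $\sum_k\theta_{k,n}$ at every iteration.*

*Proof.* Fix $\varepsilon$, and let $r$ be the largest integer with $a^{a^2r\ell}\le b$. For large $b$, Lemma 4.10 applies, the period is at most $b$, and

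$$\frac{\log b}{a^3\log a}\le m\le\frac{\log b}{a^2\log a}.\tag{4.17}$$

Since $f=0$, the step sizes satisfy $\alpha_{n+1}=\alpha_n+\beta_n$ and converge to $\alpha=\alpha_1+\sum_n\beta_n$. For $\sigma>0$, put

$$g=\frac1\alpha\Big(\varphi_0+\frac\sigma2\|\cdot\|^2\Big),\qquad p_n=u_{n+1}-u_n+\frac{\alpha_n}\alpha(h_n+\sigma u_{n+1}).$$

The function $g$ is strongly convex with minimizer $0$, and

$$u_{n+1}=(I+\alpha_n\partial g)^{-1}(u_n+p_n).\tag{4.18}$$

The gauge $G$ of $K$ is continuous, and $u_n$ and $h_n$ take finitely many values. By Lemma 4.10(iii), we can choose $\sigma$ so small that $\limsup_nG(p_n)\le aQ$.

Every vertex of $\sqrt m\,K$ occurs among any $b$ consecutive steps. Since $p_n\in G(p_n)K$, there are $\theta_{k,n}\ge0$ with

$$p_n=\sum_{k=1}^b\theta_{k,n}(u_{n-k+1}-u_{n-k}),\qquad\sum_{k=1}^b\theta_{k,n}=\frac{G(p_n)}{\sqrt m}.$$

If all $\beta_n$ vanish, then $\{p_n\}$ is periodic, and these parameters can be chosen periodic.

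Start Algorithm 3.1 from $u_{1-b},\dots,u_1$ with these parameters. By (4.18) and induction, it produces $z_n=u_n+p_n$ and $w_n=u_{n+1}$. It never stops, because $w_n\ne0$ is not the minimizer. Finally, (4.17) gives

$$\bar\theta\sqrt{\log b}\le aQ\sqrt{a^3\log a}=\frac{2a^{13/2}}{1-\varepsilon}\sqrt{\frac{\log a}{1-a^{-2}}}.$$

The right-hand side tends to $\sqrt2$ as $\varepsilon\to0$, so it is at most $(1+\eta)\sqrt2$ for a suitable $\varepsilon$. □

Let $\theta^*(b,\mu)$ be the supremum of all $\theta$ such that, for every problem (1.1), every infinite run of Algorithm 3.1 with $\bar\theta\le\theta$ converges weakly to a solution. Define $\theta_0^*(b)$ in the same way, using only problems with $f=0$.

**Corollary 4.1.** *For all $b\in\mathbb N$ and $\mu\in(0,1)$,*

$$\frac{c_\mu}{\sqrt{\log2b}}\le\theta^*(b,\mu)\le\theta_0^*(b),\qquad\text{and}\qquad\lim_{b\to\infty}\theta_0^*(b)\sqrt{\log b}=\sqrt2.$$

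*Proof.* The first inequality is Theorem 3.1(i), and the second follows from the definitions. Theorem 3.1(ii) with $B=\lceil b\log b\rceil$ shows that the lower limit is at least $\sqrt2$. Theorem 4.2 shows that the upper limit is at most $\sqrt2$. □

**Remark 4.2.** Cycles with constant parameters are known for the heavy ball method [8]. In Theorem 4.2, the dependence of the parameters on $n$ is essential. Suppose that $f=0$ and $\theta_{k,n}=\theta_k$ with $\sum_k\theta_k<\theta<1$. In the notation of the proof of Theorem 3.1,

$$\|d_n\|^2\le\varphi(u_n)-\varphi(u_{n+1})+\langle p_n,d_n\rangle\qquad(n\ge2).$$

By (3.11) and the Cauchy–Schwarz inequality, $\sum_{n=1}^N\langle p_n,d_n\rangle\le\theta\sum_{n=1}^N\|d_n\|^2+O(1)$. Hence $\sum_n\|d_n\|^2<+\infty$, and the last part of that proof gives weak convergence for every $b$.

## 5. CONCLUSIONS

For the convex problem (1.1), the summability of the inertial parameters in [9] can be replaced by a bound of order $1/\sqrt{\log b}$ on their sum, with no other restriction on how the nonnegative parameters vary. This order cannot be improved. In particular, no positive bound on the total inertia works for all $b$, even for strongly convex objectives. For $f=0$, the threshold is asymptotically $\sqrt{2/\log b}$.

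For $f\ne0$ we have determined only the order, and the constants $c_\mu$ and $b_0$ given by the proofs are not of practical size. We also leave open whether the threshold tends to zero in a fixed dimension.

## REFERENCES

[1] Alvarez, F. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM J. Control Optim.* **38** (2000), no. 4, 1102–1119.

[2] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[3] Baillon, J.-B. Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris Sér. A* **290** (1980), 757–760.

[4] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Second edition. Springer, 2017.

[5] Beretta, G.; Cesari, T.; Colomboni, R.; Paudice, A. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

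[6] Combettes, P. L.; Glaudin, L. E. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM J. Optim.* **27** (2017), no. 4, 2356–2380.

[7] Dong, Q. L.; Huang, J. Z.; Li, X. H.; Cho, Y. J.; Rassias, T. M. MiKM: multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications. *J. Global Optim.* **73** (2019), 801–824.

[8] Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[9] Inkrong, P.; Cholamjiak, P. On multi-inertial extrapolations and forward-backward-forward algorithms. *Carpathian J. Math.* **40** (2024).

[10] Liang, J.; Fadili, J.; Peyré, G. A multi-step inertial forward-backward splitting method for non-convex optimization. *Adv. Neural Inf. Process. Syst.* **29** (2016); arXiv:1606.02118.

[11] Liu, H.; Yang, J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.* **77** (2020), no. 2, 491–508.

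[12] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), no. 4, 591–597.

[13] Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4** (1964), no. 5, 1–17.

[14] Shamir, O.; Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proc. Mach. Learn. Res.* **28** (2013), 71–79.

[15] Solodov, M. V.; Svaiter, B. F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7** (1999), 323–345.

[16] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), no. 2, 431–446.

[17] Zamani, M.; Glineur, F. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
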